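\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{An explicit corrector shows that limited width neural SDEs\\ track Fokker--Planck trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score based generative models produce samples by running a neural stochastic differential equation (SDE). Elamvazhuthi, Oymak and Pasqualetti showed that a neural SDE whose width equals the state dimension can track any Fokker--Planck trajectory with a continuous drift, in the $L^2$ norm and uniformly in time. Their proof combines improved parabolic regularity, weak-$*$ convergence and the Aubin--Lions lemma. We give a short proof that uses none of these. We perturb the trajectory of a wide network by a small explicit term so that it almost solves the equation of a rapidly switched narrow network. The basic energy inequality then gives the theorem. The same argument covers $L^2$ initial data, activation functions that are not Lipschitz, and domains with no boundary regularity.
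\end{abstract}

\section{INTRODUCTION}

A score based generative model turns noise into data by running a diffusion whose drift is a neural network \cite{song}. The density of this diffusion should follow a prescribed curve that ends near the data density. If the width of the network is fixed, the weights become finitely many control inputs, and following the curve is a tracking problem for the Fokker--Planck equation.

Several results of this type are known in the absence of noise. Ruiz-Balet and Zuazua \cite{rz} steer one measure approximately to another with a narrow neural ODE. Elamvazhuthi, Gharesifard, Bertozzi and Osher \cite{egbo} track entire trajectories in the Wasserstein metric by switching rapidly between the terms of a wide network. Geshkovski and Ruiz-Balet \cite{gr} use randomized switching to obtain total variation estimates at the final time. In the presence of noise, Elamvazhuthi, Oymak and Pasqualetti \cite{eop} show that the controls of \cite{egbo} achieve tracking in the $L^2$ norm. This is their main theorem, ``Approximation of Trajectories'', and we know of no proof other than theirs. It begins with an energy estimate, which replaces the reference drift by a wide network. Four further steps handle the switching: a uniform $L^\infty(0,T;H^1)$ bound obtained through Galerkin approximation, weak-$*$ convergence of the switched drifts, Aubin--Lions compactness, and identification of the limit.

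We keep the same controls and replace these four steps by one identity, equation \eqref{eq:defect} below, which lets us apply the energy estimate a second time. The identity comes from subtracting a corrector, a classical device in averaging theory \cite{svm}. Its closest relative in control is the convexification step of the Agrachev--Sarychev method. In Shirikyan's account for the Burgers equation \cite[Sections 1.2 and 2.3]{shi}, the averaged solution is also viewed as a perturbed solution of the switched equation. There the corrector solves a heat equation and is estimated by parabolic regularity and interpolation. Explicit correctors that cancel a time-oscillating error in divergence form are used in convex integration, for instance by Cheskidov and Luo \cite{cl}. Our observation is that in the present problem such a corrector can be built from compactly supported $L^2$ approximations of the \emph{fluxes}. It then needs no smoothness of the solution and does not interact with the boundary condition.

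The paper makes two contributions: i) a short proof of the trajectory approximation theorem of \cite{eop}, under weaker hypotheses; ii) a derivation of the approximate controllability theorem of \cite{eop} that needs no elliptic regularity.

Section \ref{sec:prob} describes the tracking problem, and Section \ref{sec:not} fixes the notation and the assumption on the activation function. Section \ref{sec:analysis} states the results and explains the ideas. Appendix \ref{sec:supp} contains the complete proofs.

\section{Problem Formulation and Motivation}
\label{sec:prob}

Consider the diffusion $dX=v_t(X)\,dt+\sqrt2\,d\mathbf W+d\psi$, where $\mathbf W$ is a Brownian motion and $\psi$ reflects the process at the boundary of a domain $\Omega\subset\mathbb R^d$. Its density obeys the Fokker--Planck equation with zero flux through the boundary,
\begin{equation}
\label{eq:fp}
\begin{aligned}
\partial_t\rho&=\nabla\cdot(\nabla\rho-v\rho) &&\text{in }(0,T)\times\Omega,\\
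\vec n\cdot(\nabla\rho-v\rho)&=0 &&\text{on }(0,T)\times\partial\Omega .
\end{aligned}
\end{equation}
We fix the initial condition $\rho_0$ and write $\rho^v$ for the solution with drift $v$.

For an activation function $\sigma:\mathbb R\to\mathbb R$, let $\Sigma:\mathbb R^d\to\mathbb R^d$ apply $\sigma$ to each coordinate. We call a drift \emph{admissible} if
\begin{equation}
\label{eq:adm}
v_t(x)=A(t)\,\Sigma\big(W(t)x+B(t)\big),
\end{equation}
where the weights $A(t),W(t)\in\mathbb R^{d\times d}$ and $B(t)\in\mathbb R^d$ are piecewise constant, with finitely many pieces. The tracking problem of \cite{eop} reads as follows.
\begin{quote}
\emph{For a given reference drift $V$, can an admissible drift $v$ make $\sup_{t\in[0,T]}\|\rho^v_t-\rho^V_t\|_{L^2(\Omega)}$ as small as we wish?}
\end{quote}

An admissible drift has only $d$ neurons at each instant, so in general it can match $V$ only on average over time. Estimates in terms of the size of $v-V$ therefore do not apply directly. Moreover, the boundary condition in \eqref{eq:fp} contains the drift and changes at each switch, which makes higher order estimates delicate.\footnote{Testing with $\partial_t\rho$ and integrating the drift term by parts produces the boundary integral $\int_{\partial\Omega}(\vec n\cdot v)\rho\,\partial_t\rho$. The proof of the ``Extra regularity'' proposition in \cite{eop} does not discuss this term. It does not arise in our argument.} For this reason we work only at the level of weak solutions.

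\section{Notation and Preliminaries}
\label{sec:not}

Throughout, $\Omega\subset\mathbb R^d$ is a bounded open set, $T>0$, $Q=(0,T)\times\Omega$ and $\rho_0\in L^2(\Omega)$. The norms of $L^2(\Omega)$, $L^2(Q)$ and $L^\infty(Q)$ are written $\|\cdot\|_2$, $\|\cdot\|_Q$ and $\|\cdot\|_\infty$, for functions and vector fields alike. A subscript $t$ means evaluation at time $t$, and $\nabla$ acts on $x$ only. Solutions of \eqref{eq:fp} are weak solutions, as in \cite{eop}. The definition is recalled in the Appendix.

\begin{assumption}
\label{asmp}
The function $\sigma$ is continuous. Every continuous function on $\mathbb R^d$ can be approximated, uniformly on any compact set, by finite sums of functions $\alpha\,\sigma(w^Tx+b)$ with $\alpha,b\in\mathbb R$ and $w\in\mathbb R^d$.
\end{assumption}

This holds for every continuous $\sigma$ that is not a polynomial \cite{llps}. It is the assumption of \cite{eop} with global Lipschitz continuity weakened to continuity.

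\section{Analysis}
\label{sec:analysis}

We pass from the reference drift to a wide network, and then from the wide network to an admissible drift. The first passage rests on a standard continuity estimate.

\begin{proposition}
\label{prop:cont}
\textbf{(Dependence on the Drift)}
For all $U,V\in L^\infty(Q)^d$,
\[
\sup_{t\in[0,T]}\|\rho^U_t-\rho^V_t\|_2\le e^{T\|U\|_\infty^2/2}\,\|(U-V)\rho^V\|_Q .
\]
\end{proposition}

This is a case of the energy inequality (Lemma \ref{lem:energy}), which says that a small $L^2$ error in the flux causes a small error in the density. That inequality is where the noise enters. For the second passage, we show that cycling rapidly through finitely many drifts has the effect of their average.

\begin{proposition}
\label{prop:switch}
\textbf{(Fast Switching)}
Let $f^1,\dots,f^m\in L^\infty(Q)^d$ and $U=\frac1m\sum_{i=1}^m f^i$. For each positive integer $N$, define $v^N_t=f^i_t$ when $\lfloor Nt\rfloor\equiv i\pmod m$. Then
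\[
\lim_{N\to\infty}\ \sup_{t\in[0,T]}\|\rho^{v^N}_t-\rho^U_t\|_2=0 .
\]
\end{proposition}

To see the idea, insert $\rho^U$ into the equation with drift $v^N$. This leaves the flux error $(v^N-U)\rho^U$, which is not small but oscillates in time. Up to a small $L^2$ remainder, it is the time derivative of a compactly supported field $K$ that is $O(1/N)$ together with its spatial derivatives. Subtracting $\nabla\cdot K$ from $\rho^U$ thus removes the oscillating error and hardly changes the trajectory.

A wide network is an average of narrow ones, so the two propositions give the main theorem.

\begin{theorem}
\label{thm:main}
\textbf{(Approximation of Trajectories)}
Let Assumption \ref{asmp} hold, and let $\rho_0\in L^2(\Omega)$ and $V\in C([0,T]\times\bar\Omega)^d$. For each $\epsilon>0$ there are piecewise constant weights $A(\cdot),W(\cdot),B(\cdot)$ whose drift \eqref{eq:adm} satisfies
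\[
\sup_{t\in[0,T]}\|\rho^v_t-\rho^V_t\|_2\le\epsilon .
\]
\end{theorem}

The theorem of \cite{eop} is the case where $\rho_0$ is a probability density in $H^1(\Omega)$, $\sigma$ is globally Lipschitz, and $\Omega$ is connected with $C^2$ boundary. Continuity of $V$ can be dropped too. If $V\in L^\infty(Q)^d$, the mollifications of its extension by zero are uniformly bounded and converge to $V$ almost everywhere in $Q$. By Proposition \ref{prop:cont} and dominated convergence their trajectories converge to $\rho^V$, and Theorem \ref{thm:main} applies to each of them.

The final theorem of \cite{eop} concerns the densities that can be reached at time $T$. It is contained in the next statement.

\begin{theorem}
\label{thm:contr}
\textbf{(Approximate Controllability)}
Let Assumption \ref{asmp} hold and let $\Omega$ be connected. Let $\rho_0\in C^1(\bar\Omega)$ and $\rho_d\in C(\bar\Omega)$ be probability densities on $\Omega$, both bounded below by some $l>0$. For each $\epsilon>0$ there is an admissible drift $v$ with $\|\rho^v_T-\rho_d\|_2\le\epsilon$.
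\end{theorem}

As in \cite{eop}, the trajectory to be tracked is Moser's linear interpolation of densities \cite{moser}. There the flux is obtained from a Poisson equation, and $W^{2,p}$ estimates show that it is continuous. Since the endpoint need only be approximate, a smooth compactly supported flux suffices.

\section{Conclusion}

One energy inequality, applied twice, proves that limited width neural SDEs track Fokker--Planck trajectories in the $L^2$ norm. The noise serves to absorb an $L^2$ error in the flux, and no further smoothing is needed. Like the original proof, ours is qualitative. A bound on the number of switches would require rates for the network approximation and for the smooth approximation of the fluxes.

\appendix
\section{Supplementary Results}
\label{sec:supp}

Let $X=H^1(\Omega)$, which is continuously and densely embedded in $L^2(\Omega)$, and let
\[
\mathcal Y=\{u\in L^2(0,T;X):\ \partial_tu\in L^2(0,T;X^*)\}.
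\]
For $u\in\mathcal Y$ and $J\in L^2(Q)^d$, we say that $\partial_tu=\nabla\cdot J$ holds \emph{weakly} if, for almost every $t$,
\begin{equation}
\label{eq:weak}
\langle\partial_tu_t,\phi\rangle_{X^*,X}=-\int_\Omega J_t\cdot\nabla\phi\,dx\qquad\text{for all }\phi\in X .
\end{equation}
The test functions need not vanish on $\partial\Omega$, so this includes the zero flux condition. For $v\in L^\infty(Q)^d$, the weak solution $\rho^v$ is the element $\rho\in\mathcal Y$ with initial value $\rho_0$ such that $\partial_t\rho=\nabla\cdot(\nabla\rho-v\rho)$ weakly.\footnote{The bilinear form printed in \cite{eop} has the opposite sign in the drift term. We use the sign that agrees with \eqref{eq:fp}. The theorems are the same with either sign, since both the reference drifts and the admissible drifts are closed under negation.}

We use two textbook facts that come with this definition; see \cite[\S\S25--26]{wloka} or \cite[Chapter III]{show}.
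\begin{enumerate}
\item[(a)] Each $u\in\mathcal Y$ belongs to $C([0,T];L^2(\Omega))$, and $t\mapsto\|u_t\|_2^2$ is absolutely continuous with derivative $2\langle\partial_tu_t,u_t\rangle_{X^*,X}$.
\item[(b)] (J.-L.~Lions) Let $a_t$ be uniformly bounded bilinear forms on $X$, measurable in $t$, with $a_t(\phi,\phi)\ge\alpha\|\phi\|_X^2-\beta\|\phi\|_2^2$ for some constants $\alpha>0$ and $\beta$. Then exactly one $u\in\mathcal Y$ satisfies $u_0=\rho_0$ and $\partial_tu_t+a_t(u_t,\cdot)=0$ in $X^*$ for almost every $t$.
\end{enumerate}
The form $a_t(u,\phi)=\int_\Omega(\nabla u-v_tu)\cdot\nabla\phi\,dx$ satisfies (b) with $\alpha=\frac12$ and $\beta=\frac12(1+\|v\|_\infty^2)$. Hence $\rho^v$ is well defined. This is our only use of (b).

\begin{lemma}
\label{lem:energy}
\textbf{(Energy Inequality)}
Let $v\in L^\infty(Q)^d$ and $R\in L^2(Q)^d$. If $z\in\mathcal Y$, $z_0=\rho_0$ and $\partial_tz=\nabla\cdot(\nabla z-vz+R)$ weakly, then
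\[
\sup_{t\in[0,T]}\|z_t-\rho^v_t\|_2\le e^{T\|v\|_\infty^2/2}\,\|R\|_Q .
\]
\end{lemma}

\begin{proof}
The difference $y=z-\rho^v$ satisfies $y_0=0$ and $\partial_ty=\nabla\cdot(\nabla y-vy+R)$ weakly. Take $\phi=y_t$ in \eqref{eq:weak}. By (a) and the inequality $2pq-2p^2\le q^2/2$,
\[
\frac{d}{dt}\|y\|_2^2=-2\|\nabla y\|_2^2+2\int_\Omega(vy-R)\cdot\nabla y\,dx
\le\tfrac12\|vy-R\|_2^2\le\|v\|_\infty^2\|y\|_2^2+\|R\|_2^2 .
\]
Gronwall's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cont}]
Apply Lemma \ref{lem:energy} with $v=U$, $z=\rho^V$ and $R=(U-V)\rho^V$.
\end{proof}

Next we apply the same lemma to a corrected trajectory.

\begin{proof}[Proof of Proposition \ref{prop:switch}]
Write $u=\rho^U$, $v=v^N$ and $M=\max_i\|f^i\|_\infty$, so that $\|v\|_\infty\le M$ for every $N$. Set
\[
h_i(s)=\mathbf 1_{\{\lfloor s\rfloor\equiv i\ (\mathrm{mod}\ m)\}}-\frac1m,\qquad S_i(s)=\int_0^sh_i(\tau)\,d\tau .
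\]
Then $v-U=\sum_ih_i(Nt)f^i$ and $|h_i|\le1$. Also $|S_i|\le1$, because $S_i$ is $m$-periodic and on $[0,m]$ is a difference of two numbers in $[0,1]$.

Fix $\delta>0$. Since $uf^i\in L^2(Q)^d$, we can choose $G^i\in C_c^\infty(Q)^d$, independent of $N$, with $\sum_i\|uf^i-G^i\|_Q\le\delta$. Define
\[
K=\frac1N\sum_{i=1}^mS_i(Nt)\,G^i,\qquad z=u-\nabla\cdot K .
\]
The function $\nabla\cdot K$ is Lipschitz and has compact support in $Q$, so $z\in\mathcal Y$ and $z_0=\rho_0$. Because the $G^i$ have compact support, integration by parts against any $\phi\in X$ shows that $\partial_t(\nabla\cdot K)=\nabla\cdot(\partial_tK)$ weakly. Therefore, weakly,
\[
\partial_tz=\nabla\cdot(\nabla u-Uu-\partial_tK)=\nabla\cdot(\nabla z-vz+R),
\]
where
\begin{align}
R&=(v-U)u-\partial_tK+\nabla(\nabla\cdot K)-(\nabla\cdot K)\,v\nonumber\\
&=\sum_{i=1}^mh_i(Nt)\,\big(uf^i-G^i\big)
+\frac1N\sum_{i=1}^mS_i(Nt)\Big[\nabla(\nabla\cdot G^i)-(\nabla\cdot G^i)\,v-\partial_tG^i\Big].
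\label{eq:defect}
\end{align}
Thus $\|R\|_Q\le\delta+C/N$ and $\sup_t\|z_t-u_t\|_2\le C/N$, where $C$ depends on $M$ and the $G^i$ but not on $N$. Lemma \ref{lem:energy} yields
\[
\sup_{t\in[0,T]}\|\rho^{v^N}_t-u_t\|_2\le e^{TM^2/2}\Big(\delta+\frac CN\Big)+\frac CN .
\]
Neither $M$ nor the left side depends on $\delta$. Let $N\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $0<\eta\le1$. By uniform continuity, we can split $[0,T]$ into finitely many intervals $I_k$ and pick $t_k\in I_k$ so that $|V_t-V_{t_k}|\le\eta/2$ on $\bar\Omega$ for $t\in I_k$. Extend $V_{t_k}$ continuously to $\mathbb R^d$ and apply Assumption \ref{asmp} to each coordinate. This approximates $V_{t_k}$ within $\eta/2$ on $\bar\Omega$ by a finite sum of fields $\alpha\,\sigma(w^Tx+b)\,\mathbf e_j$, where $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis. Each such field equals $A\Sigma(Wx+B)$ with $A=\alpha\,\mathbf e_j\mathbf e_1^T$, $W=\mathbf e_1w^T$ and $B=b\,\mathbf e_1$.

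Add zero terms so that all these sums have the same length $m$. For $t\in I_k$, let $f^i_t$ be $m$ times the $i$th term of the $k$th sum. Then each $f^i$ is admissible and bounded on $Q$, and $U=\frac1m\sum_if^i$ satisfies $\|U-V\|_\infty\le\eta$. By Proposition \ref{prop:cont},
\[
\sup_{t\in[0,T]}\|\rho^U_t-\rho^V_t\|_2\le\eta\,e^{T(\|V\|_\infty+1)^2/2}\,\|\rho^V\|_Q .
\]
Fix $\eta$ so that the right side is at most $\epsilon/2$, and fix the corresponding $f^i$. The drifts $v^N$ of Proposition \ref{prop:switch} switch finitely many times between the $f^i$, so they are admissible. For large $N$ they satisfy $\sup_t\|\rho^{v^N}_t-\rho^U_t\|_2\le\epsilon/2$, and the triangle inequality finishes the proof.
\end{proof}

The proof of the main theorem is now complete. It remains to deduce controllability.

\begin{proof}[Proof of Theorem \ref{thm:contr}]
For a nonzero cutoff $\chi\in C_c(\Omega)$ with $0\le\chi\le1$, let $g=\chi(\rho_d-\rho_0-c)$, where the constant $c$ is chosen so that $\int_\Omega g\,dx=0$. Then $\rho_0+g=(1-\chi)\rho_0+\chi\rho_d-c\chi\ge l-|c|$. Along a sequence of cutoffs tending to $1$ pointwise, $c\to0$ and $\rho_0+g\to\rho_d$ in $L^2(\Omega)$. So we may fix $\chi$ with $\rho_0+g\ge l/2$ and $\|\rho_0+g-\rho_d\|_2<\epsilon/2$.

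Suppose a finite signed measure on $\Omega$ annihilates $\nabla\cdot G$ for all $G\in C_c^\infty(\Omega)^d$. Its distributional gradient vanishes and $\Omega$ is connected, so it is a multiple of Lebesgue measure and annihilates $g$. By the Hahn--Banach and Riesz theorems in $C_0(\Omega)$, the function $g$ is a uniform limit of such divergences. We can therefore choose $G\in C_c^\infty(\Omega)^d$ so that
\[
r_t=\rho_0+\frac tT\,\nabla\cdot G
\]
satisfies $r_T\ge l/4$ and $\|r_T-\rho_d\|_2<\epsilon/2$. Each $r_t$ is a convex combination of $\rho_0$ and $r_T$, so $r\ge l/4$, and $V=(\nabla r-G/T)/r$ is continuous on $[0,T]\times\bar\Omega$. Since $\nabla r-Vr=G/T$ and $\partial_tr=\nabla\cdot(G/T)$ weakly, we have $r=\rho^V$. Apply Theorem \ref{thm:main} to $V$ with tolerance $\epsilon/2$.
\end{proof}

\end{document}
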